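\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Beta}{\mathrm{Beta}}

\begin{document}
\title{A short proof of the feedback graph regret bounds\\ for Thompson Sampling and UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lykouris, Tardos and Wali \cite{LTW} bounded the regret of UCB and Thompson Sampling under graph feedback by the inverse gaps of an independent set, times two logarithms. We give a short proof of both bounds that imports only the inequalities of Hoeffding and Cantelli. It uses no layers, no phases and no sharp estimates of binomial tails. The main step is an elementary substitute for the lemma of Agrawal and Goyal on the posterior of the best arm. The proof has explicit constants and also yields the later improvement of Mehta \cite{Mehta}.
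\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a learner chooses $T$ times among $k$ arms with unknown mean rewards. Each choice of an arm $a$ costs her its \emph{gap} $\Delta(a)$, the amount by which its mean falls short of the best one. In the feedback model of Mannor and Shamir \cite{MS}, the arms are the nodes of a graph $G$, and a choice also reveals the rewards of the adjacent arms. UCB and Thompson Sampling can simply add these observations to their statistics. The resulting algorithms are called UCB-N and TS-N.

The main result of Lykouris, Tardos and Wali \cite[Theorems 6 and 12]{LTW} is that both algorithms have regret $O(W\ln T\ln(kT))$, where
\[
W=\max_{I}\sum_{a\in I}\frac1{\Delta(a)}
\]
and $I$ ranges over the independent sets of suboptimal arms. Their proof sorts the time steps into layers and the arms into phases. For TS-N it also relies on the most technical lemma in the bandit analysis of Agrawal and Goyal \cite[Lemma 2.9]{AG17}. We therefore ask:
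\begin{quote}
\emph{How much of this machinery do the two bounds need?}
\end{quote}

\subsection{Our contribution}

\paragraph{Our results.}
Let $\alpha$ be the independence number of $G$, let $\Delta_{\min}$ be the least positive gap, and put
\[
\Lambda=\min\{\ln T,\;2+\ln\alpha\}.
\]
Theorems~\ref{thm:ucb} and~\ref{thm:ts} bound the expected regret by
\begin{align*}
&3\ln(2kT/\delta)\,\Lambda W+T\delta+1 &&\text{for UCB-N with confidence parameter $\delta$,}\\
&8\ln(kT)\,\Lambda W+96(1+\ln T)/\Delta_{\min}+2 &&\text{for TS-N.}
\end{align*}
Since $\Lambda\le\ln T$ and $1/\Delta_{\min}\le W$, these imply both theorems of \cite{LTW}, for the same algorithms and under the same assumptions. The leading constant for UCB-N drops from $8$ to $3$. Since $\Lambda\le2+\ln\alpha$, they also imply the sharper bounds of \cite{Mehta}.

\paragraph{Our techniques.}
We count the steps that lose at least $x$ and integrate over $x$. This replaces every use of phases. The graph enters once, in a greedy deletion argument that replaces the layers (Lemma~\ref{lem:count}). Nothing else is needed for UCB-N beyond its confidence intervals.

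The difficulty with TS-N is that unlucky observations may leave the best arm with a very small probability $p$ of drawing a good sample, and one has to bound $\E[1/p-1]$. We do this in two short cases (Lemma~\ref{lem:beta}(b)). If the arm has had many successes, Cantelli's inequality bounds the odds $1/p-1$ directly. If it has had few, its posterior density is decreasing in the relevant range. One rectangle under the density then bounds $p$ from below, and what remains is a geometric series.

\subsection{Related Work}

UCB is due to Auer et al.\ \cite{ACF} and Thompson Sampling to Thompson \cite{Thompson}. Their graph versions were introduced by Caron et al.\ \cite{Caron} and Tossou et al.\ \cite{Tossou}, with guarantees in terms of clique covers. Lykouris et al.\ \cite{LTW} obtained the bounds in terms of $W$. Mehta \cite{Mehta} kept their proof and summed over the phases more carefully, which replaces the factor $\log T$ by $\log_2\alpha+3$. From \cite{LTW} we retain the notion of saturation, which goes back to \cite{AG12}, and the division of the regret of TS-N into three parts.

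Greedy deletion of neighborhoods is a familiar tool for feedback graphs; see Alon et al.\ \cite[Lemma 10]{Alon}. The closest precedent for our counting step is the pigeonhole lemma of Dann et al.\ \cite[Lemma 3]{Dann}, which uses one threshold for all nodes and also starts from the last node to reach it. We let the threshold depend on the arm and integrate the resulting count.

Lemma~\ref{lem:low} below is the argument of Agrawal and Goyal \cite{AG13,AG17} that charges bad steps to selections of the best arm. It is applied to many arms at once, as in \cite{LTW}. What we replace is their estimate of $\E[1/p]$. Its proof \cite[Lemma 4]{AG13} treats small and large sample sizes separately, splits the latter case into four partial sums, and invokes Je\v{r}\'abek's two-sided estimates of binomial tails. The Beta--Binomial identity and the idea of summing likelihood ratios as a geometric series both appear there. The rectangle bound and Cantelli's inequality are what allow us to omit the rest. Their estimate is stronger than ours for large samples, but that strength is not used in \cite{LTW}.

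\section{Model}

\paragraph{Arms and feedback.}
We are given a fixed undirected graph $G$ on a set $\mathcal V$ of $k$ arms. At step $t=1,\dots,T$ the learner selects an arm $a^t$. A reward vector $r^t\in[0,1]^{\mathcal V}$ is then drawn from a fixed distribution, independently of the past; its coordinates may be correlated. The learner observes $r^t(a)$ for $a=a^t$ and for every neighbor $a$ of $a^t$. We write $N_a^t$ for the number of observations of $a$ made \emph{before} step $t$.

Let $\mu(a)$ be the mean reward of $a$. Fix a best arm $a^\star$, and put $\mu^\star=\mu(a^\star)$ and $\Delta(a)=\mu^\star-\mu(a)$. We assume that some gap is positive, since otherwise there is no regret. Thus $k\ge2$ and $W\ge1/\Delta_{\min}\ge1$.

\paragraph{Regret.}
The regret of a set $U$ of steps is
\begin{equation}\label{eq:integral}
\sum_{t\in U}\Delta(a^t)=\int_0^1\#\{t\in U:\Delta(a^t)\ge x\}\,dx ,
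\end{equation}
and $R_T$ denotes the expected regret of all $T$ steps.

\paragraph{Probabilistic tools.}
To define the $n$th observation of an arm for every $n$, imagine further steps after $T$ in which all arms are observed. Whether step $t$ supplies the $n$th observation of $a$ is decided before $r^t$ is drawn. Hence the successive observations of each fixed arm are independent and identically distributed. We never need independence between the observations of different arms.

We use two textbook inequalities, each for $d>0$; see \cite[Chapter 2]{BLM}.
\begin{itemize}
\item \emph{Hoeffding.} If $Z$ is a sum of $n$ independent variables, each confined to an interval of length $1$, then $\PP[Z-\E Z\ge d]\le e^{-2d^2/n}$.
\item \emph{Cantelli.} If $Z$ has variance $\sigma^2$ and $q=\PP[Z-\E Z\ge d]$, then $q\le\sigma^2/(\sigma^2+d^2)$. Equivalently, $q/(1-q)\le\sigma^2/d^2$.
\end{itemize}

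\section{Warm-up: counting unsaturated steps}

This section is deterministic and applies to any sequence of selected arms.

\begin{definition}
Let $L>0$. A step $t$ that selects a suboptimal arm $a$ is \emph{unsaturated} if $N_a^t+1\le L/\Delta(a)^2$, and \emph{saturated} otherwise.
\end{definition}

\begin{lemma}\label{lem:count}
The regret of the unsaturated steps is at most $L\Lambda W+1$, and also at most $2\sqrt{L\alpha T}$.
\end{lemma}

\begin{proof}
Fix $x>0$, list the unsaturated steps with $\Delta(a^t)\ge x$, and let $C(x)$ be their number. Take the last step $t$ on the list and let $a=a^t$. Delete from the list all steps that select $a$ or a neighbor of $a$. Each of them observes $a$ no later than step $t$, so we delete at most $N_a^t+1\le L/\Delta(a)^2$ steps. Repeat until the list is empty. The arms $a$ taken in this way form an independent set $I$ with all gaps at least $x$. Therefore
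\[
C(x)\le\sum_{a\in I}\frac{L}{\Delta(a)^2}\le L\min\Big\{W^2,\ \frac Wx,\ \frac{\alpha}{x^2}\Big\}.
\]
Also $C(x)\le T$. By \eqref{eq:integral}, the regret is at most each of
\begin{gather*}
\int_0^{1/T}T\,dx+\int_{1/T}^1\frac{LW}{x}\,dx=1+LW\ln T,\\
\int_0^{1/W}LW^2\,dx+\int_{1/W}^{\alpha/W}\frac{LW}x\,dx+\int_{\alpha/W}^\infty\frac{L\alpha}{x^2}\,dx=LW(2+\ln\alpha),\\
\int_0^\infty\min\Big\{T,\frac{L\alpha}{x^2}\Big\}\,dx=2\sqrt{L\alpha T}.\qedhere
\end{gather*}
\end{proof}

The theorems of \cite{LTW} need only the first of these three lines.

\section{Upper Confidence Bound}

Fix $\delta\in(0,1]$ and put $\ell=\ln(2kT/\delta)$, so that $\ell>1$. At step $t$, UCB-N selects an arm maximizing the index
\[
\tilde\mu^t(a)+\sqrt{\ell/(2N_a^t)},
\]
where $\tilde\mu^t(a)$ is the average of the $N_a^t$ observations of $a$. An arm with no observations has index $+\infty$.

\begin{theorem}\label{thm:ucb}
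UCB-N satisfies $R_T\le3\ln(2kT/\delta)\,\Lambda W+T\delta+1$.
\end{theorem}

\begin{proof}
By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$: for all arms $a$ and all $1\le n\le T$, the average of the first $n$ observations of $a$ is within $\sqrt{\ell/(2n)}$ of $\mu(a)$. The complementary event contributes at most $T\delta$ to $R_T$.

On the good event, the index of $a^\star$ is always at least $\mu^\star$. So if a suboptimal arm $a$ is selected when $N_a^t=n\ge1$, then $\mu^\star\le\mu(a)+2\sqrt{\ell/(2n)}$, that is, $n\le2\ell/\Delta(a)^2$. This last inequality also holds for $n=0$. Hence every selection of a suboptimal arm is unsaturated for $L=3\ell$, and Lemma~\ref{lem:count} finishes the proof.
\end{proof}

Using the second bound of Lemma~\ref{lem:count} in the last step gives a gap-independent guarantee.

\begin{corollary}\label{cor:ucb}
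With $\delta=1/T$, UCB-N satisfies $R_T\le2\sqrt{3\alpha T\ln(2kT^2)}+1$.
\end{corollary}

\section{Thompson Sampling}

\paragraph{TS-N algorithm.}
Whenever TS-N observes a reward $r^t(a)$, it records a success for $a$ with probability $r^t(a)$, and a failure otherwise. Let $S_{a,n}$ be the number of successes in the first $n$ observations of $a$, so that $S_{a,n}\sim\Bin(n,\mu(a))$. At step $t$, an arm $a$ with $n$ observations and $s$ successes draws a sample $\theta^t(a)\sim\Beta(s+1,n-s+1)$. These draws are independent given the past, and the arm with the largest sample is selected.

\paragraph{Our analysis.}
Lemma~\ref{lem:count} handles the unsaturated steps. At a saturated step, either the selected arm has drawn a sample well above its mean, or all samples are well below $\mu^\star$. The two parts of the next lemma address these two possibilities.

Put $b_s(u)=\binom ns u^s(1-u)^{n-s}$. The distribution $\Beta(s+1,n-s+1)$ has density $(n+1)b_s$, and it is the law of the $(s+1)$th smallest of $n+1$ independent uniform points in $[0,1]$. That point exceeds $y$ exactly when at most $s$ points lie in $[0,y]$. So for $0<y<1$, a sample exceeds $y$ with probability
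\begin{equation}\label{eq:beta}
p_{n,s}(y):=(n+1)\int_y^1b_s(u)\,du=\PP[\Bin(n+1,y)\le s]>0 .
\end{equation}

\begin{lemma}\label{lem:beta}
Let $n\ge0$, $\mu\in[0,1]$, $y\in(0,1)$ and $S\sim\Bin(n,\mu)$.
\begin{itemize}
\item[(a)] If $y>\mu$, then $\E[p_{n,S}(y)]\le e^{-(n+1)(y-\mu)^2}$.
\item[(b)] If $y<\mu$, then $\displaystyle\E\Big[\frac1{p_{n,S}(y)}-1\Big]\le\frac{12}{(n+1)(\mu-y)^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $m=n+1$ and $p_s=p_{n,s}(y)$, and let $B\sim\Bin(m,y)$ be independent of $S$.

(a) Add one more independent trial to $S$ to obtain $S'\sim\Bin(m,\mu)$. By \eqref{eq:beta}, we have $\E[p_S]=\PP[B\le S]\le\PP[S'-B\ge0]$. The variable $S'-B$ is a sum of $2m$ independent terms and has mean $-m(y-\mu)$, so Hoeffding's inequality gives the claim.

(b) Cut $[y,\mu]$ into thirds: let $h=(\mu-y)/3$, $z=y+h$ and $w=y+2h$. We split the expectation $\sum_sb_s(\mu)(1/p_s-1)$ at $s=nz$.

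\emph{Terms with $s>nz$.} Here $1-p_s=\PP[B\ge s+1]$ and $s+1\ge mz=\E B+mh$. The variance of $B$ is at most $m/4$, so Cantelli's inequality gives
\[
\frac1{p_s}-1\le\frac{m/4}{(mh)^2}=\frac1{4mh^2}.
\]
Since $\sum_s b_s(\mu)=1$, these terms contribute at most $1/(4mh^2)$.

\emph{Terms with $s\le nz$.} Here $b_s$ is nonincreasing on $[z,1]$, because its logarithmic derivative is $(s-nu)/(u(1-u))$. Consequently
\[
p_s\ge m\int_z^wb_s(u)\,du\ge mh\,b_s(w)
\qquad\text{and}\qquad
\rho_s:=\frac{b_s(\mu)}{b_s(w)}\le1 .
\]
Moreover, for $s\ge1$ we have $\rho_{s-1}=\frac w\mu\cdot\frac{1-\mu}{1-w}\,\rho_s\le(1-h)\rho_s$. Summing downward from $s=\lfloor nz\rfloor$,
\[
\sum_{s\le nz}\frac{b_s(\mu)}{p_s}\le\frac1{mh}\sum_{s\le nz}\rho_s\le\frac1{mh}\sum_{j\ge0}(1-h)^j=\frac1{mh^2}.
\]
The two contributions add up to at most $5/(4mh^2)<12/(m(\mu-y)^2)$.
\end{proof}

Part (b) limits the number of steps at which all samples are low.

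\begin{lemma}\label{lem:low}
For $0<y<\mu^\star$, the expected number of steps $t\le T$ with $\max_a\theta^t(a)\le y$ is at most $12(1+\ln T)/(\mu^\star-y)^2$.
\end{lemma}

\begin{proof}
Condition on the history $\mathcal H_{t-1}$ before step $t$. Let $P_t$ be the conditional probability that $\theta^t(a^\star)>y$, and $Q_t$ the conditional probability that all other samples are at most $y$. The two events are conditionally independent, and $a^\star$ is selected if both occur. Hence
\[
\PP\big[\max_a\theta^t(a)\le y\mid\mathcal H_{t-1}\big]=(1-P_t)Q_t\le\Big(\frac1{P_t}-1\Big)\PP[a^t=a^\star\mid\mathcal H_{t-1}].
\]
We have $P_t=p_{n,S_{a^\star,n}}(y)$ with $n=N^t_{a^\star}$, and distinct selections of $a^\star$ have distinct values of $n$. Taking expectations, summing over $t$ and applying Lemma~\ref{lem:beta}(b), we bound the expected number of steps by
\[
\E\sum_{t:\,a^t=a^\star}\Big(\frac1{P_t}-1\Big)
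\le\sum_{n=0}^{T-1}\E\Big[\frac1{p_{n,S_{a^\star,n}}(y)}-1\Big]
\le\frac{12(1+\ln T)}{(\mu^\star-y)^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ts}
TS-N satisfies
\[
R_T\le8\ln(kT)\,\Lambda W+\frac{96(1+\ln T)}{\Delta_{\min}}+2 .
\]
In particular, $R_T=O(W\ln T\ln(kT))$ for $T\ge2$, with an absolute constant.
\end{theorem}

\begin{proof}
Take $L=8\ln(kT)$. For each suboptimal arm $a$, let $y_a=\mu(a)+\Delta(a)/2=\mu^\star-\Delta(a)/2$. The steps that select suboptimal arms fall into three classes.

\emph{Unsaturated steps.} Their regret is at most $L\Lambda W+1$ by Lemma~\ref{lem:count}.

\emph{Saturated steps with $\theta^t(a^t)>y_{a^t}$.} Fix a step $t$, a suboptimal arm $a$, and $0\le n<T$ with $n+1>L/\Delta(a)^2$. By Lemma~\ref{lem:beta}(a),
\[
\PP[N_a^t=n,\ \theta^t(a)>y_a]
=\E\big[\mathbf 1\{N_a^t=n\}\,p_{n,S_{a,n}}(y_a)\big]
\le\E\big[p_{n,S_{a,n}}(y_a)\big]\le e^{-L/4}=\frac1{(kT)^2}.
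\]
There are at most $kT^2$ such triples $(t,a,n)$, so this class has expected regret at most $1$.

\emph{Saturated steps with $\theta^t(a^t)\le y_{a^t}$.} Let $D(x)$ count those with $\Delta(a^t)\ge x$. The selected arm has the largest sample, so at each such step all samples are at most $\mu^\star-x/2$. With $c=48(1+\ln T)$, Lemma~\ref{lem:low} gives $\E D(x)\le c/x^2$ for $0<x\le\mu^\star$. For $x>\mu^\star$ we have $D(x)=0$, and for $x\le\Delta_{\min}$ we have $D(x)=D(\Delta_{\min})$. By \eqref{eq:integral}, this class has expected regret at most
\[
\int_0^\infty\frac{c\,dx}{\max\{x,\Delta_{\min}\}^2}=\frac{2c}{\Delta_{\min}}.
\]
Adding the three bounds proves the theorem.
\end{proof}

\begin{corollary}\label{cor:ts}
TS-N satisfies $R_T=O\big(\sqrt{\alpha T\ln(kT)}\big)$.
\end{corollary}

\begin{proof}
In the proof above, the first class costs at most $2\sqrt{L\alpha T}$ by Lemma~\ref{lem:count}. The second costs at most $1$, and the third at most $\int_0^\infty\min\{T,c/x^2\}\,dx=2\sqrt{cT}$.
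\end{proof}

\section{Conclusion}

The regret bounds for UCB-N and TS-N follow from one greedy count and, for TS-N, two elementary estimates on the Beta distribution. We end with two comments on the extra logarithm.

\begin{itemize}
\item It is absent from the gap-independent bounds. Corollaries~\ref{cor:ucb} and~\ref{cor:ts} save a factor of order $\sqrt{\log T}$ over the corresponding statements in \cite{LTW}, and of order $\sqrt{1+\log\alpha}$ over those in \cite{Mehta}.

\item It cannot be removed from Lemma~\ref{lem:count}. Take an isolated best arm together with the nodes of a complete binary tree of height $d$. Join each node to all its ancestors, and give the nodes of height $j$ the gap $2^{-j}$. Then $1/\Delta(a)$ counts the leaves under $a$, so $W=2^d$ and $\alpha=2^d+1$. Going up from the leaves, select each node of height $j$ exactly $4^j$ times. By its last selection it has been observed $\sum_{i\le j}2^{j-i}4^i<2\cdot4^j$ times, so all steps are unsaturated for $L=2$. Yet the regret is $(d+1)W\ge W\log_2\alpha$. This example limits arguments based on saturation alone. It does not settle the question in \cite{LTW} of whether the algorithms themselves incur an extra logarithm.
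\end{itemize}

\end{document}
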